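# Sharp Gaps between Real Rank and Width in the Carathéodory Symmetric Tensor Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor in the Carathéodory symmetric tensor cone is a sum of even powers of vectors, and its *width* is the least number of terms in such a sum. We ask how much shorter the sum can become if minus signs are allowed. For matrices nothing is gained. For every even order $m\ge4$, we show that the largest width of a tensor of real symmetric rank at most $r$ is asymptotic to $r^2/\binom{m}{m/2}$. The same asymptotics hold when only one minus sign is allowed. In dimension $n$, the largest ratio of width to rank over all even orders lies between $2^{n-1}-n+1$ and $2^{n-1}$. The quadratic gap already occurs among the feasible points of a conic program proposed for exact partitioning of high-order models.

## 1 Introduction

Decompositions of symmetric tensors into rank-one terms are used in latent variable estimation, numerical integration and moment problems (Anandkumar et al., 2014; Stroud, 1971; Reznick, 1992). In these applications the coefficients are probabilities or weights, and one wants them to be positive. Multilinear algebra usually counts terms without regard to sign (Comon et al., 2008).

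Both counts appear in the work of Ke and Honorio (2019) on exact partitioning of high-order models. They optimize over the Carathéodory symmetric tensor cone and discuss its subcones with a fixed number of terms. They point out that real symmetric rank differs from this number by allowing negative coefficients, and they use the number of terms to bound the rank. We ask about the opposite direction. *If a tensor lies in the cone and has real rank $r$, how many positive terms can it need?*

The two counts agree for matrices, for binary forms (Reznick, 1992, 2010), and for tensors whose square flattening has small rank (Blekherman, 2015). Beyond these cases, research has concentrated on the maximum of each count separately (di Dio and Schmüdgen, 2018). Extending Riener and Schweighofer (2018), di Dio and Kummer (2021) found tensors of order $m$ and large dimension $n$ with width $(1-o(1))\binom{n+m-1}{m}$. Every real rank is at most about $\frac2n\binom{n+m-1}{m}$ (Alexander and Hirschowitz, 1995; Blekherman and Teitler, 2015). Together these results give a ratio of about $n/2$. For fixed $m$, that is a width of order $r^{m/(m-1)}\le r^{4/3}$. We know of no larger separation in the literature.

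In this paper we determine the largest gap asymptotically, both in terms of the rank and in terms of the dimension.

**Summary of Contributions.**

- For every even $m\ge4$, the largest width at rank $r$ is $(1+o(1))\,r^2/\binom m{m/2}$. This raises the exponent $m/(m-1)$ to $2$ and identifies the constant.
- One negative coefficient is enough for the full gap. Thus adding a single rank-one tensor can reduce the width to the order of its square root. The examples lie in the interior of the cone and survive small perturbations of their vectors.
- In dimension $n$, the largest ratio of width to rank is $(1-o(1))2^{n-1}$, in place of the linear ratio above.
- We give an explicit mixture of partitions that attains the quadratic gap, and an application to cubature.

## 2 Problem Setting and Notation

Throughout, $m=2k\ge4$ is the order, $n\ge2$ is the dimension, and $d=n-1$. Constants in $O(\cdot)$ depend only on $m$. We write $\mathcal S^{n,m}$ for the space of real symmetric tensors. The *Carathéodory symmetric tensor cone* $\mathcal V^{n,m}$ is the set of finite sums of tensors $u^{\otimes m}$ with $u\in\mathbb R^n$. Ke and Honorio cap the number of terms at $\dim\mathcal S^{n,m}+1$, which gives the same set.

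A tensor $Y$ defines a linear functional $L_Y$ on forms of degree $m$ by $L_Y(x_{i_1}\cdots x_{i_m})=Y_{i_1,\dots,i_m}$. In particular $L_{u^{\otimes m}}(P)=P(u)$. Every linear functional on $\mathcal S^{n,m}$ is $Y\mapsto L_Y(P)$ for a unique form $P$. For $z\in\mathbb R^d$ we put $\hat z=(1,z)$. Through $P(\hat z)$, we identify forms of degree $m$ with polynomials of degree at most $m$ in $z$.

**Definition 1 (Width and Rank).** For $Y\in\mathcal V^{n,m}$, the *width* (Reznick, 1992) and the *real symmetric rank* are
$$
w(Y)=\min\Big\{s: Y=\sum_{i=1}^s (u^{(i)})^{\otimes m}\Big\},\qquad
\operatorname{rk}(Y)=\min\Big\{s: Y=\sum_{i=1}^s \pm(u^{(i)})^{\otimes m}\Big\}.
$$
The *flattening rank* $h(Y)$ is the rank of $Y$ as an $n^k\times n^k$ matrix.

Clearly $h(Y)\le\operatorname{rk}(Y)\le w(Y)$. We study three extremal quantities.

- $w_m(r)$ is the supremum of $w(Y)$ over all $n$ and all $Y\in\mathcal V^{n,m}$ with $\operatorname{rk}(Y)\le r$.
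- $w_m^-(r)$ is the same supremum, restricted to tensors $Y=\sum_{i=1}^{r-1}(u^{(i)})^{\otimes m}-v^{\otimes m}$.
- $\rho(n)$ is the supremum of $w(Y)/\operatorname{rk}(Y)$ over all even $m\ge4$ and all nonzero $Y\in\mathcal V^{n,m}$.

Finally, we set
$$
N(n,m)=\binom{d+m}{d}-d\binom{d+k}{d}+\binom d2 .
$$
This is the width obtained by di Dio and Kummer (2021). Since $k\ge2$, it equals $n^m/m!+O(n^{m-1})$.

## 3 Faces of the Tensor Cone and Related Lemmas

This section collects the tools for our analysis. Their proofs are in Appendix A.

**Lemma 1 (Shortest Decompositions).** *The terms of a shortest positive decomposition are linearly independent. For every $s$, the set $\{Y\in\mathcal V^{n,m}:w(Y)\le s\}$ is closed in $\mathcal S^{n,m}$.*

Call a finite set $X\subset\mathbb R^n$ *rigid* if there are forms of degree $k$ whose common real zeros are exactly the multiples of the vectors in $X$. Let $E_X$ be the linear span of $\{x^{\otimes m}:x\in X\}$, and let $C_X$ be the convex cone generated by these tensors.

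**Lemma 2 (Polyhedral Faces).** *If $X$ is rigid and $\sum_i(u^{(i)})^{\otimes m}\in E_X$, then every $u^{(i)}$ is a multiple of a vector in $X$.*

The next lemma turns a lower bound on width into a question about linear spans. It applies even to families with very few parameters.

**Lemma 3 (Generic Width).** *Let $X$ be rigid, and let $\Omega$ be a connected open subset of a Euclidean space. Let $F:\Omega\to C_X$ be a real analytic map whose values span $E_X$. Then $w(F(\omega))=\dim E_X$ for almost every $\omega$.*

We also need two facts about polynomials on grids. The first is the symmetrization of Minsky and Papert (1969).

**Lemma 4 (Slice Averages).** *Let $P$ be a polynomial of degree at most $m$. Its average over the sign vectors with exactly $j$ negative entries is a polynomial in $j$ of degree at most $m$.*

Let $\Lambda\subset\mathbb R$ be finite. A set $B\subset\Lambda^d$ *detects* $\Lambda^d$ if every polynomial of degree at most $m$ that is nonnegative on $\Lambda^d$ and zero on $B$ is zero on all of $\Lambda^d$. Define
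$$
\begin{aligned}
B_\pm&=\{z\in\{\pm1\}^d:\ z\text{ has at most }k\text{ negative or at most }k-1\text{ positive entries}\},\\
B_0(\Lambda)&=\{z\in\Lambda^d:\ z\text{ has at most }k-1\text{ nonzero entries}\}.
\end{aligned}
$$

**Lemma 5 (Small Detecting Sets).** *Let $d\ge m$. Then $B_\pm$ detects $\{\pm1\}^d$. If $\Lambda\supset\{-1,0,1\}$, then $B_\pm\cup B_0(\Lambda)$ detects $\Lambda^d$.*

We close the section with the sources of these ideas. Riener and Schweighofer (2018) and di Dio and Kummer (2021) obtain large width from generic points of the face spanned by a grid. Lemma 3 is their genericity argument, applied to a subfamily of the face. Sign vectors near the all-one vector were used by Lee (2016) to decompose elementary symmetric polynomials. The passage from the cube to a larger grid in Lemma 5 follows an idea of Hinrichs and Novak (2007), who change the product measure in a cubature formula at the cost of few nodes.

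## 4 Width Bounds and Analysis

We first bound the width from above, and then give two constructions that match the bounds. Full proofs are in Appendix B.

### 4.1 Upper Bounds

**Theorem 1.** *Let $Y\in\mathcal V^{n,m}$.*

*(a) If $t\ge0$ is an integer and $h(Y)\le\binom{t+k}{k}$, then $w(Y)\le\binom{t+m}{m}$.*

*(b) We have $w(Y)\le 2^{n-1}h(Y)$.*

*Proof Sketch.* The vectors of a shortest decomposition have a Hilbert function whose values in degrees $k$ and $m$ are $h(Y)$ and $w(Y)$. Both claims follow from classical bounds on the growth of Hilbert functions. ∎

The flattening rank is also a lower bound for the complex, nonsymmetric and border ranks. So Theorem 1 applies to these ranks as well.

### 4.2 Tensors with One Negative Term

**Theorem 2.** *For every $n>m$ there are an integer $s=n^k/k!+O(n^{k-1})$ and a nonempty open set of tuples $(u^{(1)},\dots,u^{(s)},v)\in(\mathbb R^n)^{s+1}$ such that*
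$$
Y=\sum_{i=1}^s(u^{(i)})^{\otimes m}-v^{\otimes m}
$$
*lies in the interior of $\mathcal V^{n,m}$ and has $w(Y)\ge N(n,m)$.*

*Proof Sketch.* Lemma 5 gives a short sum in the relative interior of the face spanned by a grid. Subtracting a small power of an arbitrary vector usually takes this sum out of the cone. We show that moving the existing vectors slightly off the grid brings it back to the same face. This gives an analytic family indexed by the subtracted vector. When that vector is a grid point, nothing needs to move, so the family spans the whole face and Lemma 3 applies. A few more terms move the tensor into the interior of the cone. ∎

### 4.3 Tensors of Fixed Dimension

**Theorem 3.** *If $2\le n\le k+2$, there is $Y\in\mathcal V^{n,m}$ with*
$$
w(Y)=N(n,m),\qquad \operatorname{rk}(Y)\le\binom{k+n}{n-1}.
$$

*Proof Sketch.* We view vectors as polynomials of degree $d$ and place a product measure on their roots, as in the Gaussian cubature of Berens, Schmid and Xu (1995). Our $d$ factors are positive measures on *disjoint* sets of $k$ points, which makes the support rigid. Up to degree $m$, each factor agrees with a signed measure on one *common* set of $k+2$ points. After this replacement, many root tuples are permutations of each other and their terms merge. Moving the common set gives a family for Lemma 3. ∎

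### 4.4 The Largest Gap

The three theorems together give our main result.

**Theorem 4.** *For every even $m\ge4$, both $w_m(r)$ and $w_m^-(r)$ equal*
$$
\big(1+O(r^{-2/m})\big)\,\frac{r^2}{\binom{m}{m/2}}\qquad\text{as } r\to\infty .
$$
*For every $n\ge2$,*
$$
2^{n-1}-n+1\le\rho(n)\le2^{n-1}.
$$

## 5 Discussions

The difference between matrices and higher orders comes from Lemma 2. For $m=2$ the forms of degree $k$ are linear, so their common zeros form a subspace. From $m=4$ on they can cut out a grid, and the cone has polyhedral faces of nearly full dimension.

The conic program of Ke and Honorio (2019) lives on such a face. It requires every entry of $Y$ whose indices pair up to equal one. For $Q=(x_i^2-x_j^2)x_l^{k-2}$ this gives $L_Y(Q^2)=1-2+1=0$. Its balance constraint reads $L_Y((\sum_ix_i)^m)=0$. Hence for $m\ge4$ the feasible points are exactly the convex combinations of the tensors $y^{\otimes m}$ with $y$ a balanced sign vector. Example 1 below shows that a parametrization by positive terms needs about $r^2/\binom mk$ of them to reach all feasible tensors of rank $r$.

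For matrices, a quadratic gap appears if the *entries* of the vectors must be nonnegative (Barioli and Berman, 2003). In our setting the vectors are unrestricted, and the sign of one coefficient accounts for the whole gap.

Our results concern exact decompositions. If $\langle Y,x^{\otimes m}\rangle$ only has to be preserved within a factor $1\pm\varepsilon$, then $O(h(Y)/\varepsilon^2)$ positive terms suffice. This follows by applying the theorem of Batson, Spielman and Srivastava (2012) to the vectors $(u^{(i)})^{\otimes k}$, as in Schechtman (2011).

Two questions remain open. We do not know the exact value of $\rho(n)$ for $n\ge3$. We also do not know whether one negative term can produce the exponential ratio of Theorem 3.

## 6 High-order Examples

The claims in this section are verified in Appendix C. The first example needs no genericity argument.

**Example 1 (Nearly Correct Partitions).** Let $n>m$ with $n\ne2m$, and fix a labeling $y^*\in\{\pm1\}^n$. Let $Y_j$ be the average of $y^{\otimes m}$ over all labelings $y$ that differ from $y^*$ at exactly $j$ nodes. Then
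$$
w(Y_m)=\binom nm,\qquad \operatorname{rk}(Y_m)\le\sum_{j=0}^k\binom nj .
$$
For $m=4$ and $n=7$ we have $Y_4=\frac15Y_0-Y_1+\frac95Y_2$, which has $29$ terms, while the width is $35$. For $m=4$ and $n=100$, the two counts are $5{,}051$ and $3{,}921{,}225$. Replacing each $y$ by $(y,-y)$ gives a feasible point of the program of Ke and Honorio with the same rank and width.

For the second example, consider a compactly supported probability density on $\mathbb R^d$. Every cubature formula of degree $m$ for it has at least $\binom{d+k}{k}$ nodes (Stroud, 1971). Some formula with positive weights has at most $\binom{d+m}{m}$ nodes (Tchakaloff, 1957). One negative weight can make the difference between these two extremes.

**Example 2 (Cubature).** For fixed $m$ and $d\to\infty$, there are such densities with both of the following properties.

- Every formula of degree $m$ with positive weights has at least $(1-o(1))\binom{d+m}{m}$ nodes.
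- Some formula of degree $m$ with exactly one negative weight has $(1+o(1))\binom{d+k}{k}$ nodes.

## A Proofs of Tensor Lemmas

**Proof of Lemma 1.** Suppose that $Y=\sum_i(u^{(i)})^{\otimes m}$ and that $\sum_ic_i(u^{(i)})^{\otimes m}=0$ with $c\ne0$. Rescale $c$, changing its sign if needed, so that $\max_ic_i=1$. Then $Y=\sum_i(1-c_i)(u^{(i)})^{\otimes m}$ gives a shorter positive decomposition.

For closedness, note that $\sum_jY_{j,\dots,j}=\sum_i\|u^{(i)}\|_m^m$. Along a convergent sequence of sums of $s$ terms, the vectors therefore stay bounded. A convergent subsequence of them decomposes the limit. ∎

**Proof of Lemma 2.** Let $Y=\sum_i(u^{(i)})^{\otimes m}\in E_X$, and let $Q$ be one of the forms defining $X$. Since $Q^2$ vanishes on $X$, we have $0=L_Y(Q^2)=\sum_iQ(u^{(i)})^2$. So every $u^{(i)}$ is a common zero of these forms. ∎

**Proof of Lemma 3.** By Lemmas 1 and 2, $w(F(\omega))\le\dim E_X$. If the inequality is strict, Lemma 2 places $F(\omega)$ in a proper subspace of $E_X$ spanned by some of the tensors $x^{\otimes m}$, $x\in X$. There are finitely many such subspaces. For each one, choose a nonzero linear functional $\ell$ on $E_X$ that vanishes on it. The analytic function $\ell\circ F$ is not identically zero, because the values of $F$ span $E_X$. As $\Omega$ is connected, its zero set has measure zero. ∎

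**Proof of Lemma 4.** Suppose there are $d$ variables, and write $z_i=1-2\xi_i$ with $\xi_i\in\{0,1\}$. On sign vectors, $P$ is a linear combination of the products $\prod_{i\in T}\xi_i$ with $|T|\le m$. Such a product has slice average $\binom j{|T|}/\binom d{|T|}$. ∎

**Proof of Lemma 5.** Let $P$ have degree at most $m$ and vanish on $B_\pm$. Its slice average vanishes at $j=0,\dots,k$ and at $j=d-k+1,\dots,d$. These are $m+1$ distinct values, so by Lemma 4 every slice average vanishes. Hence
$$
\sum_{z\in\{\pm1\}^d}P(z)=0. \tag{1}
$$
This proves the first claim.

Now let $\Lambda\supset\{-1,0,1\}$, and suppose that $P$ also vanishes on $B_0(\Lambda)$. Write $P=\sum_SP_S$, where $P_S$ collects the monomials whose set of variables is exactly $S$. Setting the coordinates outside $S$ to zero shows that $\sum_{T\subset S}P_T=0$ on $\Lambda^d$ whenever $|S|<k$. By induction, $P_S=0$ on $\Lambda^d$ for all $|S|<k$.

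A monomial of degree at most $2k$ in at least $k$ variables has some exponent equal to one, unless it is $\prod_{i\in S}z_i^2$ with $|S|=k$. Let $c$ be the sum of the coefficients of these exceptional monomials in $P$. If the coordinates of $z$ are independent and identically distributed on $\Lambda$, with mean zero and variance $\sigma^2$, then
$$
\mathbb E\,P(z)=c\,\sigma^{2k}.
$$
Taking uniform signs and using (1) gives $c=0$. Since $\Lambda$ has elements of both signs, it also carries a mean-zero distribution with full support. For that distribution $\mathbb E\,P(z)=0$. If $P\ge0$ on $\Lambda^d$, it follows that $P=0$ there. ∎

## B Proofs of Main Theorems

**Proof of Theorem 1.** Assume $Y\ne0$ and take a shortest decomposition $Y=\sum_i(u^{(i)})^{\otimes m}$. Let $I\subset\mathbb R[x_1,\dots,x_n]$ be generated by the forms that vanish at every $u^{(i)}$. The Hilbert function of the quotient by $I$ is
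$$
H(j)=\dim\operatorname{span}_i\{(u^{(i)})^{\otimes j}\}.
$$
Lemma 1 gives $H(m)=w(Y)$. The flattening of $Y$ is the sum of the outer products of the vectors $(u^{(i)})^{\otimes k}$ with themselves, so $H(k)=h(Y)$.

(a) Macaulay's theorem states that $H(j+1)\le H(j)^{\langle j\rangle}$ for $j\ge1$ (Bruns and Herzog, 1998, Theorem 4.2.10). Here the map $a\mapsto a^{\langle j\rangle}$ is nondecreasing and sends $\binom{t+j}{j}$ to $\binom{t+j+1}{j+1}$. Apply this for $j=k,\dots,m-1$.

(b) Fix a monomial order, and let $M_j$ be the set of exponents of the degree-$j$ monomials outside the initial ideal of $I$. Then $|M_j|=H(j)$. If $\alpha\in M_{j+1}$ and $\alpha_i\ge1$, then $\alpha-e_i\in M_j$. Therefore
$$
(j+1)H(j+1)=\sum_{\alpha\in M_{j+1}}\sum_{i=1}^n\alpha_i\le\sum_{\beta\in M_j}\sum_{i=1}^n(\beta_i+1)=(j+n)H(j).
$$
Multiplying these inequalities gives
$$
\frac{H(m)}{H(k)}\le\frac{\binom{m+d}{d}}{\binom{k+d}{d}}=\prod_{i=1}^d\frac{2k+i}{k+i}\le2^d. \qquad ∎
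$$

**Proof of Theorem 2.** We proceed in five steps.

*Step 1: the face.* If $k=2$, let $\Lambda=\{-1,1\}$ and $B=B_\pm$. If $k\ge3$, let $\Lambda$ be a set of $k$ reals containing $-1,0,1$, and let $B=B_\pm\cup B_0(\Lambda)$. In both cases $|\Lambda|=k$ and $|B|=\binom dk+O(d^{k-1})$, and $B$ detects $\Lambda^d$ by Lemma 5.

Put $g(t)=\prod_{\lambda\in\Lambda}(t-\lambda)$ and $X=\{\hat x:x\in\Lambda^d\}$. The forms $\prod_{\lambda\in\Lambda}(z_i-\lambda z_0)$, for $i=1,\dots,d$, show that $X$ is rigid.

Division by $g(z_1),\dots,g(z_d)$ writes any polynomial of degree at most $m$ as
$$
P=P_0+\sum_{i=1}^dg(z_i)Q_i,\qquad \deg Q_i\le k,
$$
where $P_0$ has total degree at most $m$ and degree less than $k$ in each variable. The polynomial $P$ vanishes on $\Lambda^d$ exactly when $P_0=0$. Counting the monomials allowed in $P_0$ by inclusion and exclusion gives $\dim E_X=N(n,m)$. We also obtain
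$$
Y\in E_X\iff L_Y(g(z_i)Q)=0\ \text{ for all } i \text{ and all } Q \text{ with }\deg Q\le k. \tag{2}
$$

Let $\mathcal R$ be the span of the monomials of degree at most $k$ other than $z_1^k,\dots,z_d^k$, and put $p=\dim\mathcal R$. If $Q\in\mathcal R$ vanishes on $B$, then $Q^2$ vanishes on $\Lambda^d$ by detection, and so $Q=0$. We may therefore list $B=\{b^{(1)},\dots,b^{(q)}\}$ so that the evaluations at $b^{(1)},\dots,b^{(p)}$ form a basis of the dual space $\mathcal R^*$. Add a repeated point $b^{(0)}=b^{(1)}$, and set
$$
Y^\circ=\sum_{j=0}^q(\hat b^{(j)})^{\otimes m}.
$$
A linear functional that is nonnegative on $C_X$ and zero at $Y^\circ$ corresponds to a polynomial that is nonnegative on $\Lambda^d$ and zero on $B$. By detection, the functional vanishes on $C_X$. Hence $Y^\circ$ lies in the relative interior of $C_X$.

*Step 2: moving the points.* Let $G(z)=(g(z_1),\dots,g(z_d))$. The roots of $g$ are simple, so $G$ has an analytic local inverse $\phi_j$ near $0$ with $\phi_j(0)=b^{(j)}$. Fix an open ball $U\subset\mathbb R^d$ containing $\Lambda^d$.

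Our parameters are $a\in\overline U$ and a small real $\delta$. The unknown is $\gamma=(\gamma_1,\dots,\gamma_p)$, which we extend by $\gamma_0=1$ and $\gamma_j=0$ for $j>p$. Define
$$
z^{(j)}=\phi_j\big(\delta\gamma_jG(a)\big),\qquad \kappa=\sum_{j=0}^q\gamma_j^2\ge1 .
$$
By construction,
$$
g(z_i^{(j)})=\delta\gamma_j\,g(a_i)\qquad\text{for all } i,j. \tag{3}
$$
On polynomials of degree at most $k$, define the functional
$$
\Psi(Q)=\sum_{j=0}^q\gamma_jQ(z^{(j)})-\delta\kappa\,Q(a).
$$
We now choose $\gamma$ so that $\Psi$ vanishes on $\mathcal R$.

Let $A:\mathbb R^p\to\mathcal R^*$ be the isomorphism $(A\gamma)(Q)=\sum_{j=1}^p\gamma_jQ(b^{(j)})$, and let $\gamma^\circ=(-1,0,\dots,0)$. At $\delta=0$ we have $\Psi|_{\mathcal R}=A(\gamma-\gamma^\circ)$ for every $a$. So at $\delta=0$ the map
$$
\gamma\mapsto\gamma-A^{-1}(\Psi|_{\mathcal R})
$$
is constant, with value $\gamma^\circ$. Let $K$ be the closed unit ball around $\gamma^\circ$. By compactness there is $\delta_0>0$ such that, for $a\in\overline U$ and $|\delta|<\delta_0$, this map is defined on $K$, sends $K$ into its interior, and has derivative of norm at most $1/2$.

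Its unique fixed point $\gamma(a,\delta)\in K$ solves $\Psi|_{\mathcal R}=0$. By the analytic implicit function theorem, $\gamma(a,\delta)$ is analytic on $\Omega=U\times(-\delta_0,\delta_0)$.

*Step 3: the family stays in the face.* With $\gamma=\gamma(a,\delta)$, put
$$
F(a,\delta)=\sum_{j=0}^q(\hat z^{(j)})^{\otimes m}-\delta^2\kappa\,\hat a^{\otimes m}.
$$
By (3), for every $i$,
$$
\Psi(g(z_i))=\delta g(a_i)\sum_j\gamma_j^2-\delta\kappa\,g(a_i)=0 .
$$
The space $\mathcal R$ and the polynomials $g(z_i)$ span all polynomials of degree at most $k$. So $\Psi$ is identically zero. Using (3) again, for $\deg Q\le k$,
$$
L_{F(a,\delta)}(g(z_i)Q)=\delta\,g(a_i)\,\Psi(Q)=0 .
$$
By (2), $F(a,\delta)\in E_X$. Since $\gamma$ is bounded, $F(a,\delta)\to Y^\circ$ uniformly in $a$ as $\delta\to0$. After decreasing $\delta_0$, all values of $F$ lie in the relative interior of $C_X$.

*Step 4: the width.* We have $F(a,0)=Y^\circ$. If $a\in\Lambda^d$, then $G(a)=0$, so $z^{(j)}=b^{(j)}$ and
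$$
F(a,\delta)=Y^\circ-\delta^2\kappa\,\hat a^{\otimes m}.
$$
Taking $\delta\neq0$ shows that the span of the values of $F$ contains $\hat a^{\otimes m}$ for every $a\in\Lambda^d$. This span is therefore $E_X$. By Lemma 3, some value $Y'=F(a,\delta)$ has width $N(n,m)$.

*Step 5: the interior.* Choose a set $\Lambda'\supset\Lambda\cup\{0\}$ of $m+1$ reals. For $\eta>0$ put
$$
Y=Y'+\eta\sum_{b\in B_0(\Lambda')}\hat b^{\otimes m}\in\mathcal V^{n,m}.
$$
Suppose that $P$ is a nonnegative form with $L_Y(P)=0$. Then $P$ vanishes on $B_0(\Lambda')$, and $L_{Y'}(P)=0$. As $Y'$ is in the relative interior of $C_X$, $P$ also vanishes on $\Lambda^d\supset B_\pm$. By Lemma 5, $P$ vanishes on $(\Lambda')^d$, and since $|\Lambda'|>m$, we get $P=0$. So $\mathcal V^{n,m}$ has no supporting hyperplane at $Y$, and $Y$ is an interior point.

By the closedness in Lemma 1, $w(Y)\ge N(n,m)$ for small $\eta$. The tensor $Y$ has the required form, with
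$$
s=q+1+|B_0(\Lambda')|=n^k/k!+O(n^{k-1}).
$$
Finally, the interior points of width at least $N(n,m)$ form an open set, again by Lemma 1. Its preimage in the space of tuples is open, and we have shown that it is nonempty. ∎

**Proof of Theorem 3.** Identify $\mathbb R^n$ with the polynomials of degree at most $d$ in a variable $t$. For $\tau\in\mathbb R^d$, let $f_\tau(t)=\prod_{i=1}^d(t-\tau_i)$. The entries of $f_\tau^{\otimes m}$ have degree at most $m$ in each $\tau_i$, and do not change when $\tau$ is permuted.

*Step 1: the face.* Choose pairwise disjoint sets $\Lambda_1,\dots,\Lambda_d$, each consisting of one point from each interval $(j-\frac14,j+\frac14)$, $j=1,\dots,k$. Put $T=\Lambda_1\times\dots\times\Lambda_d$ and $X=\{f_\tau:\tau\in T\}$. Consider the forms of degree $k$
$$
G_i(f)=\prod_{\lambda\in\Lambda_i}f(\lambda),\qquad i=1,\dots,d.
$$
A real or complex common zero $f$ has a root in every $\Lambda_i$. It is therefore a multiple of some $f_\tau$ with $\tau\in T$. In particular $X$ is rigid.

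The $d$ forms $G_i$ have exactly $k^d$ common zeros in $\mathbb P^d(\mathbb C)$. They thus define a complete intersection, which is reduced by Bézout's theorem. Since complete intersection ideals are unmixed, the $G_i$ generate the ideal of these points. The Hilbert series of the quotient is $(1-\zeta^k)^d/(1-\zeta)^{d+1}$. Its coefficient of $\zeta^m$ gives $\dim E_X=N(n,m)$.

*Step 2: the family and its rank.* Let $\Omega=\prod_{j=0}^{k+1}(j+\frac14,j+\frac34)$. For $\sigma=(\sigma_0,\dots,\sigma_{k+1})\in\Omega$, put
$$
S(t)=\prod_{j=0}^{k+1}(t-\sigma_j),\qquad g_i(t)=\prod_{\lambda\in\Lambda_i}(t-\lambda).
$$
The polynomial $g_iS$ has $m+2$ simple roots. The divided difference over these roots annihilates every polynomial $R$ of degree at most $m$. That is,
$$
\sum_{\lambda\in\Lambda_i}\frac{R(\lambda)}{g_i'(\lambda)S(\lambda)}=-\sum_{j=0}^{k+1}\frac{R(\sigma_j)}{g_i(\sigma_j)S'(\sigma_j)}. \tag{4}
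$$
The $j$-th point $\lambda$ of $\Lambda_i$ has $(k-j)+(k+2-j)$ roots of $g_iS$ to its right. This number is even, so $g_i'(\lambda)S(\lambda)>0$. Hence
$$
F(\sigma)=\sum_{\tau\in T}\frac{f_\tau^{\otimes m}}{\prod_{i=1}^dg_i'(\tau_i)S(\tau_i)}
$$
is an analytic map from $\Omega$ to $C_X$.

Apply (4) in each of the variables $\tau_1,\dots,\tau_d$. This writes $F(\sigma)$ as a real linear combination of the tensors $f_\tau^{\otimes m}$ with $\tau\in\{\sigma_0,\dots,\sigma_{k+1}\}^d$. Such a tensor depends only on the multiset of entries of $\tau$. Counting multisets gives
$$
\operatorname{rk}(F(\sigma))\le\binom{k+d+1}{d}=\binom{k+n}{n-1}.
$$

*Step 3: the width.* Suppose that a form $P$ satisfies $L_{F(\sigma)}(P)=0$ for all $\sigma\in\Omega$. Put $c_\tau=P(f_\tau)/\prod_ig_i'(\tau_i)$. Since $\prod_iS(\tau_i)=(-1)^{d(k+2)}\prod_jf_\tau(\sigma_j)$, we get
$$
\sum_{\tau\in T}c_\tau\prod_{j=0}^{k+1}\frac1{f_\tau(\sigma_j)}=0
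$$
on $\Omega$, and hence as an identity of rational functions.

Fix $\tau^\circ\in T$. Take residues successively at $\sigma_1=\tau_1^\circ,\dots,\sigma_d=\tau^\circ_d$, which is possible because $d\le k+1$. As the sets $\Lambda_i$ are disjoint, $1/f_\tau$ has a pole at $\tau_i^\circ$ exactly when $\tau_i=\tau_i^\circ$, and this pole is simple. Only the term $\tau=\tau^\circ$ survives, so $c_{\tau^\circ}=0$.

Thus $P$ vanishes on $X$, which shows that the values of $F$ span $E_X$. Lemma 3 gives $\sigma$ with $w(F(\sigma))=N(n,m)$. ∎

**Proof of Theorem 4.** Put $x=(k!\,r)^{1/k}$, so that $x^m/m!=r^2/\binom mk$. The least integer $t$ with $r\le\binom{t+k}k$ is $x+O(1)$. Theorem 1(a) gives
$$
w_m^-(r)\le w_m(r)\le\binom{t+m}{m}=\big(1+O(1/x)\big)\frac{x^m}{m!}.
$$
For the lower bound, apply Theorem 2 with $n=\lfloor x\rfloor-C$, where $C$ is an integer depending only on $m$. If $C$ is large enough, then $s+1\le r$ for all large $r$. Padding with zero vectors gives
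$$
w_m^-(r)\ge N(n,m)=\big(1-O(1/x)\big)\frac{x^m}{m!}.
$$

The upper bound on $\rho(n)$ is Theorem 1(b). For the lower bound, fix $n$ and let $k\to\infty$ in Theorem 3. Then
$$
\frac{N(n,2k)}{\binom{k+d+1}{d}}\longrightarrow2^d-d=2^{n-1}-n+1. \qquad ∎
$$

## C Verification of the Examples

**Example 1.** Rank and width are unchanged by an injective linear map of the underlying space, since such a map has a left inverse. This justifies the replacement of $y$ by $(y,-y)$, and lets us assume $y^*=\mathbf 1$. Let $y_S$ be the sign vector that is negative exactly on $S$.

The set $X=\{y_S:|S|=m\}$ is rigid. Its multiples are the common zeros of the forms
$$
(x_i^2-x_j^2)\,x_l^{k-2},\qquad \Big(\big(\textstyle\sum_ix_i\big)^2-(n-2m)^2x_1^2\Big)x_l^{k-2}.
$$
The linear form $\ell_i(x)=\frac12\big(\frac{1}{n-2m}\sum_jx_j-x_i\big)$ takes the value $1$ at $y_S\in X$ if $i\in S$, and $0$ otherwise. So for $|T|=m$, the form $\prod_{i\in T}\ell_i$ is $1$ at $y_T$ and $0$ on the rest of $X$. The tensors $y_S^{\otimes m}$ with $|S|=m$ are therefore linearly independent. By Lemma 2, every positive decomposition of $Y_m$ uses all of them, and $w(Y_m)=\binom nm$.

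By Lemma 4, each entry of $Y_j$ is a polynomial in $j$ of degree at most $m$. Since $Y_j=Y_{n-j}$ for $j=0,\dots,n$ and $n>m$, the entry is a polynomial of degree at most $k$ in $(n-2j)^2$. Lagrange interpolation at $j=0,\dots,k$ gives
$$
Y_m=\sum_{j=0}^k\Bigg(\prod_{\substack{0\le l\le k\\ l\ne j}}\frac{(m-l)(n-m-l)}{(j-l)(n-j-l)}\Bigg)Y_j .
$$
The right side has $\sum_{j\le k}\binom nj$ rank-one terms.

**Example 2.** Consider the tensors $\int\hat z^{\otimes m}\varphi(z)\,dz$, where $\varphi\ge0$ is continuous with compact support. They form a convex subset of $\mathcal V^{n,m}$. This subset is dense, because point masses are limits of such densities and multiples of the vectors $\hat z$ are dense in $\mathbb R^n$. A dense convex subset contains the interior of the cone.

Take $Y$ from Theorem 2. By openness, we may assume that its $s+1$ vectors are pairwise nonparallel and have nonzero first coordinates. After scaling, $Y$ is the moment tensor of a compactly supported probability density. Rescaling each vector to have first coordinate one turns the decomposition of $Y$ into a cubature formula of degree $m$, with $s+1$ nodes and one negative weight. Any formula with positive weights gives a positive decomposition of $Y$, so it has at least $N(n,m)$ nodes.
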